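# On the Lookahead Needed by the Knowledge Gradient Algorithm for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient (KG) algorithm has linear cumulative regret on Gaussian bandits. Li and Gao suggested that a small change to its acquisition function might make the regret logarithmic. We show that it does not, and ask how many observations $m$ the modified function must look ahead for the idea to work. Let $n$ be the budget, $D$ the smallest gap divided by the standard deviation of the best arm, and $\varphi$ the golden ratio. We prove that the regret is $O(\log n)$ if and only if
$$\frac{2}{D^2}\left(\frac{\log n}{\varphi^{5}}+\frac{\log\log n}{\varphi^{6}}\right)-O(1)\ \le\ m\ \le\ O\!\left(\Big(\frac{\log n}{\log\log n}\Big)^{2}e^{2D\sqrt{2\log\log n}}\right).$$
Below this window we find the exact regret exponent, and show that no policy with the same typical sample allocation has a smaller one. The choice $m=\lceil\log^2 n\rceil$ attains the Lai–Robbins bound on every instance. The same first-order lower threshold governs the online KG(\*) algorithm with a capped batch size. Without the cap, that algorithm also attains the Lai–Robbins bound.

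## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent repeatedly pulls one of several arms with unknown mean rewards. Its cumulative regret (CR) is the expected reward lost by not always pulling the best arm. Logarithmic CR is the best that can be guaranteed on all instances, and Lai and Robbins [13] identified the best constant.

The KG algorithm [2, 3] pulls the arm for which one more observation is most valuable. It was designed for best arm identification, which is the subject of most of its theory [4, 5, 6]. Li and Gao [1] also studied its CR and found it to be linear. In their Remark 3.1 they proposed a possible remedy: compare each arm with the largest of *all* posterior means, its own included. They pointed to Ryzhov's almost sure analysis [4] as a route to a logarithmic rate and left the matter open.

Their rule values one future observation. The same formula can value $m$ future observations at no extra computational cost, and it tends to expected improvement as $m\to\infty$. In this paper, we ask *for which $m$ the rule has logarithmic CR*.

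The answer is a window, whose ends we determine up to an additive and a multiplicative constant respectively (Theorem 3.3). The proposed value $m=1$ is far below it. That rule loses only order $\sqrt{\log n}$ on almost every sample path, but its CR is $n^{1-o(1)}$. The transition to logarithmic CR occurs when $m$ reaches the fraction $\varphi^{-5}\approx0.09$ of the Lai–Robbins sample size $2\log n/D^2$.

The closest earlier work on KG for MAB is the online KG algorithm [7] and its variant KG(\*), which values the best batch of repeated observations [8, 9]. Russo and Van Roy [10] noted the lack of general guarantees for KG, and Edwards et al. [11] showed that it can pull dominated arms when rewards are not Gaussian. We know of no published threshold on the lookahead, and of no published logarithmic regret bound for KG(\*). Cowan and Katehakis [12] constructed other policies whose almost sure regret grows arbitrarily slowly, and observed that the expected regret does not follow it.

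Our proofs use several existing ideas. Reducing regret to a boundary crossing by the best arm is the approach of Lai [14]. The negative logarithm of our index resembles the IMED index of Honda and Takemura [15], and we count pulls in the spirit of their analysis. Our general lower bound changes the mean of the best arm, as in Fan and Glynn [16].

### Organization of the Paper

Section 2 defines the problem and the algorithms. Section 3 states and discusses the results, which are proved in the appendix. Section 4 evaluates them on an example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Setup

There are $k\ge2$ arms and $n$ rounds. Rewards are independent, and those of arm $i$ follow $\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$ known. Unless stated otherwise, the best arm $b$ is unique. Put
$$\Delta_i=\mu_b-\mu_i,\qquad \Delta=\min_{i:\Delta_i>0}\Delta_i,\qquad a=\mu_b-\Delta,\qquad D=\Delta/\sigma_b,\qquad L=\log n .$$
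Let $\bar x_{i,r}$ be the mean of the first $r$ rewards of arm $i$. Runs with different budgets use the same reward sequences, which gives meaning to almost sure (a.s.) limits in $n$.

We use the non-informative prior, so each arm is first pulled once. In any later round, $N_i$ denotes the current number of pulls of arm $i$, $\theta_i=\bar x_{i,N_i}$ its posterior mean, and $\theta^*=\max_j\theta_j$. An arm with $\theta_j=\theta^*$ is a *leader*. The final number of pulls of arm $i$ is $N_{i,n}$.

### 2.2 Knowledge Gradient with Lookahead

For a standard normal $Z$, define
$$f(x)=\mathbb E(x+Z)^+,\qquad V(\zeta,g)=\mathbb E(\zeta Z-g)^+=\zeta f(-g/\zeta).$$
The function $V$ increases in $\zeta$ and decreases in $g$. After $m$ more observations of arm $i$, the change in $\theta_i$ has predictive variance $\sigma_i^2/h_m(N_i)$, where
$$h_m(s)=s(1+s/m).$$

> **Algorithm 1 (Modified KG with lookahead $m$).**
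> Pull each arm once. In every remaining round, pull once an arm maximizing
> $$v_i=V\big(\sigma_i/\sqrt{h_m(N_i)},\ \theta^*-\theta_i\big).$$

Ties are broken arbitrarily. The case $m=1$ is the rule in Remark 3.1 of [1]. The positive integer $m=m_n$ may depend on the budget and is fixed during the run.

We write $\lambda_m(s)=\frac12\log h_m(s)$ and usually omit the subscript $m$. Note that $0\le\lambda(s)\le\log(s+1)$ for $s\ge1$, and $h(ts)\le t\,h(s)$ for $0\le t\le1$.

### 2.3 Performance Measures

The pathwise regret is $\tilde R_n=\sum_i\Delta_iN_{i,n}$, and the CR is $R_n=\mathbb E\tilde R_n$. If $R_n\le n^{o(1)}$ on every instance, then on every instance
$$\liminf_{n\to\infty}\frac{R_n}{L}\ \ge\ C_{\rm LR}:=\sum_{i\ne b}\frac{2\sigma_i^2}{\Delta_i}.\tag{1}$$
This is the Lai–Robbins bound [13]. Its finite-time form [18, Lemma 16.3] covers policies that depend on $n$.

Let $s_{i,n}$ be the positive root of $h(s)=2\sigma_i^2L/\Delta_i^2$, and put
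$$R_n^\circ=\sum_{i\ne b}\Delta_is_{i,n}.$$
For every sequence $m_n$, we have $s_{i,n}\to\infty$ and $R_n^\circ\le C_{\rm LR}L$. If $\liminf m_n/L>0$, then $R_n^\circ$ has order $L$. If $m_n/L\to\infty$, then $R_n^\circ\sim C_{\rm LR}L$.

## 3 Theoretical Results

Positive constants $c,C$ may depend on the instance and may change from line to line. Set
$$\varphi=\frac{1+\sqrt5}{2},\qquad \kappa_*=\varphi^{-5},\qquad \kappa_n=\frac{m_nD^2}{2L},$$
$$Q(K,\ell,u)=\left(\sqrt{Ku}+\sqrt{\frac{\ell}{1+u}}\right)^2,\qquad G(\kappa)=\inf_{u\ge0}Q(\kappa,1,u).$$
The function $Q$ is nondecreasing in $K$ and $\ell$, homogeneous of degree one in $(K,\ell)$, and concave in $\ell$. Hence $G$ is nondecreasing and continuous on $(0,\infty)$, with $0<G\le1$.

We begin with three lemmas. The first is a standard Gaussian estimate. The second produces the golden ratio. The third bounds the probability that the best arm is badly underestimated.

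**Lemma 3.1.** *For $z\ge0$, we have $f(-z)\le f(0)e^{-z^2/2}$ and $c\le(1+z^2)e^{z^2/2}f(-z)\le C$.*

**Lemma 3.2.**

*(a) $G(\kappa)=1$ if and only if $\kappa\ge\kappa_*$. Also, $G(\kappa)\sim4\sqrt\kappa$ as $\kappa\to0$.*

*(b) For large $\ell$, $|K-\kappa_*\ell|\le\sqrt\ell$ and $u\in[\frac1{20},20]$,*
$$c\ell(u-\varphi)^2-C\ \le\ Q(K,\ell,u)-\ell-\varphi^3(K-\kappa_*\ell)\ \le\ C\ell(u-\varphi)^2+C.$$

**Lemma 3.3.** *For $d\in[D/2,D]$ and $\ell\ge0$, let*
$$z_r=\frac{(\mu_b-\sigma_bd-\bar x_{b,r})\sqrt{h_m(r)}}{\sigma_b},\qquad p_r(\ell,d,m)=\mathbb P\Big(z_r\ge0,\ \tfrac12z_r^2\ge\ell-\lambda_m(r)\Big).$$

*(a) $p_r\le e^{-Q}/\sqrt{1+Q}$, where $Q=Q\big(md^2/2,\ (\ell-\lambda_m(r))^+,\ r/m\big)$.*

*(b) $\sum_{r>x}p_r\le Ce^{-d^2x/2}$ for $x\ge0$.*

*(c) If $\ell\le10md^2$, then $\sum_{r\le m/20}p_r\le Ce^{-\ell-d\sqrt{2\ell}}/\sqrt{1+\ell}$.*

### 3.1 Analysis of the Sample Allocation

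**Theorem 3.1.** *Under Algorithm 1, $\limsup_n N_{i,n}/s_{i,n}\le1$ a.s. for every arm with $\Delta_i>0$, even if several arms are optimal. If the best arm is unique and $\log m_n=o(L)$, then $N_{i,n}/s_{i,n}\to1$ a.s. for all $i\ne b$.*

Thus $R_n^\circ$ is the regret of a typical run. For $m=1$ it is asymptotic to $\sqrt{2L}\sum_{i\ne b}\sigma_i$. The next result gives the cost in expectation of exploring this little, for any policy.

**Proposition 3.1.** *Let $m_n=O(L)$. Suppose that a sequence of policies satisfies $\mathbb P(N_{i,n}\le(1+\eta)s_{i,n})\to1$ for every mean vector (ties allowed), every arm with $\Delta_i>0$, and every $\eta>0$. Then, on every instance with a unique best arm,*
$$R_n\ge n\exp\{-(1+o(1))\,G(\kappa_n)L\}.$$

### 3.2 Analysis of CR

Algorithm 1 meets this lower bound.

**Theorem 3.2.** *Under Algorithm 1 with $m_n=O(L)$,*
$$R_n=n\exp\{-(1+o(1))\,G(\kappa_n)L\}.$$
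*In particular, $m=1$ gives $R_n=n\exp\{-(2D+o(1))\sqrt{2\log n}\}$.*

So the modification suggested in [1] has nearly linear CR on every instance. By Lemma 3.2, the exponent $1-G(\kappa)$ first vanishes at $\kappa=\kappa_*$. To decide when the CR is actually logarithmic, we need its excess over $R_n^\circ$ up to constant factors. Define
$$\omega_n=\frac{m_nD^2}{2}-\frac{L}{\varphi^5}-\frac{\log L}{\varphi^6},\qquad H(m)=\sqrt m\,(\log m)\,e^{-D\sqrt{\log m}}.$$

**Proposition 3.2.** *Under Algorithm 1, if $\omega_n\ge-\log L$ and $m_n\le\sqrt n$, then*
$$c\big(Le^{-\varphi^3\omega_n}+H(m_n)\big)-o(L)\ \le\ R_n-R_n^\circ\ \le\ C\big(Le^{-\varphi^3\omega_n}+H(m_n)\big)+o(L).$$
*Along any subsequence on which $\omega_n<-\log L$ or $m_n>\sqrt n$, we have $R_n/L\to\infty$.*

The two terms describe different failures. With a short lookahead, the best arm can look poor after about $\varphi m$ pulls and never be pulled again. With a long lookahead, the leader's own index decays slowly, so one bad initial reward can keep the best arm waiting for a long time.

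**Theorem 3.3.** *Let $m_n^+=(L/\log L)^2e^{2D\sqrt{2\log L}}$. Under Algorithm 1:*

- *$R_n=O(\log n)$ if and only if $\omega_n$ is bounded below and $m_n=O(m_n^+)$.*
- *$R_n\sim R_n^\circ$ if and only if $\omega_n\to\infty$ and $m_n=o(m_n^+)$.*

The window depends on the unknown $D$, but some lookaheads lie in all the windows.

**Corollary 3.1.** *Algorithm 1 has $R_n=O(\log n)$ on every instance if and only if*
$$m_n/L\to\infty\qquad\text{and}\qquad \log m_n\le2\log L+o(\sqrt{\log L}).$$
*In that case $R_n\sim C_{\rm LR}\log n$ on every instance. An example is $m_n=\lceil\log^2n\rceil$.*

**Remark 3.1.** For two arms with equal variances and $\kappa_n\to\kappa\in(\kappa_*,\infty)$, the ratio $R_n/(C_{\rm LR}L)$ tends to $(\sqrt{\kappa^2+4\kappa}-\kappa)/2<1$. This is consistent with (1), because the same lookahead gives polynomial CR when the gap is small. As $\kappa\downarrow\kappa_*$, the ratio tends to about $0.2586$. The best possible ratio for a policy that knows the gap is $1/4$ [17]. ∎

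### 3.3 Analysis of the Online KG(\*) Algorithm

The threshold $\kappa_*$ also appears in the established online form of KG.

> **Algorithm 2 (Online KG(\*) with cap $m\le\infty$).**
> Pull each arm once. In round $t>k$, pull once an arm maximizing $\theta_i+(n-t)\nu_i$, where
> $$\nu_i=\sup_{j\in\mathbb N,\ 1\le j\le m}\frac1j\,V\big(\sigma_i/\sqrt{h_j(N_i)},\ g_i\big),\qquad g_i=\Big|\theta_i-\max_{l\ne i}\theta_l\Big|.$$

For $m=\infty$, this is the online rule of [7] with the KG(\*) value of [8]; see also [9]. Implementations may approximate the best batch size or count the remaining rounds differently. Our result concerns the version displayed here. We set $h_\infty(s)=s$.

**Theorem 3.4.** *Under Algorithm 2:*

- *If $\limsup\kappa_n<\kappa_*$, then $R_n\ge n^{1-G(\kappa_n)-o(1)}$, which grows polynomially.*
- *If $\liminf\kappa_n>\kappa_*$, then $R_n\le(1+o(1))R_n^\circ$.*

*In particular, if $m_n/L\to\infty$ or $m=\infty$, then $R_n\sim C_{\rm LR}\log n$ on every instance.*

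## 4 Example

Instance 1 of [1] has nine arms of mean 1, one arm of mean 2, and unit variances. Its threshold is $m_n\sim(5\sqrt5-11)\log n\approx0.18\log n$. Below the threshold, differentiating $Q$ in $u$ gives the parametrization
$$\kappa=\frac{u}{(1+u)^3},\qquad G(\kappa)=\frac{(1+2u)^2}{(1+u)^3},\qquad u>\varphi.$$
The table is computed from Section 3; it does not report simulations.

| Lookahead $m_n$ | CR of Algorithm 1 |
|---|---|
| $1$ | $n\exp\{-(2\sqrt2+o(1))\sqrt{\log n}\}$ |
| $\sim\frac{3}{32}\log n$ | $n^{15/64+o(1)}$ |
| $\sim\frac{4}{27}\log n$ | $n^{2/27+o(1)}$ |
| $\sim\log n$ | $(9+o(1))\log n$ |
| $\sim\log^2n$ | $(18+o(1))\log n$ |
| $\sim\log^4n$ | $(\log n)^{2+o(1)}$ |

## 5 Conclusions and Discussion

The modified KG rule of [1] has logarithmic CR exactly when its lookahead lies in a window running from order $\log n$ to roughly $\log^2n$. To first order, the lower end is forced by the sample allocation alone, and it is shared by online KG(\*).

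Our constants depend on the instance, so the results do not give minimax or Bayesian regret bounds. We have also assumed one initial pull per arm and a lookahead that is fixed during the run. Time-varying lookaheads, and the second-order threshold for Algorithm 2, remain to be studied.

## References

[1] Y. Li and S. Gao. On the finite-time performance of the knowledge gradient algorithm. *ICML*, 2022. arXiv:2206.06847.

[2] S. S. Gupta and K. J. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. *J. Statist. Plann. Inference*, 54, 1996.

[3] P. I. Frazier, W. B. Powell and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.*, 47, 2008.

[4] I. O. Ryzhov. On the convergence rates of expected improvement methods. *Oper. Res.*, 64, 2016.

[5] Y. Wang and W. B. Powell. Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control Optim.*, 56, 2018.

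[6] L. Yang, S. Gao and C. P. Ho. Improving the knowledge gradient algorithm. *NeurIPS*, 2023.

[7] I. O. Ryzhov, W. B. Powell and P. I. Frazier. The knowledge gradient algorithm for a general class of online learning problems. *Oper. Res.*, 60, 2012.

[8] P. I. Frazier and W. B. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis*, 7, 2010.

[9] I. O. Ryzhov, P. I. Frazier and W. B. Powell. On the robustness of a one-period look-ahead policy in multi-armed bandit problems. *Procedia Computer Science*, 1, 2010.

[10] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Oper. Res.*, 66, 2018.

[11] J. Edwards, P. Fearnhead and K. Glazebrook. On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. arXiv:1607.05970.

[12] W. Cowan and M. N. Katehakis. Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

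[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

[14] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15, 1987.

[15] J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *J. Mach. Learn. Res.*, 16, 2015.

[16] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[17] A. Garivier, E. Kaufmann and T. Lattimore. On explore-then-commit strategies. *NeurIPS*, 2016.

[18] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix

Throughout, $n$ is sufficiently large, and $\sigma_{\min},\sigma_{\max}$ are the smallest and largest of the $\sigma_i$.

### A.1 Proof of Lemma 3.1

We have
$$f(-z)=f(0)e^{-z^2/2}\int_0^\infty we^{-zw-w^2/2}\,dw.$$
The integral is at most $\min(1,z^{-2})$. For $w\le1/(1+z)$ we have $zw+w^2/2\le1$, so the integral is at least $1/(2e(1+z)^2)$. ∎

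### A.2 Proof of Lemma 3.2

For $u>0$, put $y=(1+u)^{-1/2}$ and $\psi(u)=\sqrt{\kappa_*u}+y$. Substituting $u=(1-y^2)/y^2$ and using $\varphi^2=\varphi+1$,
$$\kappa_*u-(1-y)^2=\frac{1-y}{y^2}\big(y^3-y^2+\kappa_*y+\kappa_*\big)=\frac{1-y}{y^2}(y-\varphi^{-1})^2(y+\varphi^{-3}).$$
The left side equals $(\psi(u)-1)(\sqrt{\kappa_*u}+1-y)$, and $y=\varphi^{-1}$ means $u=\varphi$. Hence $\psi\ge1$, $\psi(\varphi)=1$, and
$$c(u-\varphi)^2\le\psi(u)^2-1\le C(u-\varphi)^2\quad\text{on }[\tfrac1{20},20].\tag{A.1}$$

(a) Since $Q(\kappa,1,0)=1$ and $\psi\ge1$, we get $G(\kappa)=1$ for $\kappa\ge\kappa_*$. For $\kappa<\kappa_*$, the choice $u=\varphi$ gives $G(\kappa)<1$. The inequalities $\sqrt{1+u}-1\le\sqrt u\le\sqrt{1+u}$ give
$$2\kappa^{1/4}-\sqrt\kappa\le\sqrt{G(\kappa)}\le2\kappa^{1/4}.$$

(b) In the stated range, $\partial_K^2Q=O(1/\ell)$. Taylor's formula at $K=\kappa_*\ell$ gives
$$Q(K,\ell,u)=\ell\psi(u)^2+(K-\kappa_*\ell)\,\psi(u)\sqrt{u/\kappa_*}+O(1).$$
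Here $\psi(u)\sqrt{u/\kappa_*}=\varphi^3+O(|u-\varphi|)$. The resulting error $O(\sqrt\ell\,|u-\varphi|)$ is at most an arbitrarily small multiple of $\ell(u-\varphi)^2$ plus a constant. Now apply (A.1). ∎

### A.3 Proof of Lemma 3.3

The variable $z_r/\sqrt{1+r/m}$ follows $\mathcal N(-d\sqrt r,1)$, so $p_r=\mathbb P(Z\ge\sqrt{2Q})$. This is at most $e^{-Q}\min\{\frac12,(4\pi Q)^{-1/2}\}$, which gives (a). Part (b) follows from $Q\ge d^2r/2$.

For (c), put $K=md^2/2$, $x=(\ell-\lambda(r))^+$ and $t=r/(r+m)$. Then
$$Q=\frac{d^2r}{2}+x+\big(2\sqrt{Kxt}-xt\big).$$
Since $x\le20K$, the bracket is nonnegative and nondecreasing for $t\le1/20$. Its value at $t=1/(m+1)$ is at least $d\sqrt{2x}-C$, because $x\le10md^2$. Therefore
$$p_r\le Ce^{-d^2r/2}F(x),\qquad F(x):=\frac{e^{-x-d\sqrt{2x}}}{\sqrt{1+x}}.$$
The function $-\log F$ is increasing and subadditive, so $F(x)\le F(\ell)/F(\lambda(r))$. Since $\lambda(r)\le\log(r+1)$, the factor $1/F(\lambda(r))$ is bounded by a fixed polynomial in $r$. Summing over $r$ proves (c). ∎

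### A.4 Proof of Theorem 3.1

*Upper bound.* Here $b$ may be any optimal arm. Let $\varepsilon_s=\Delta s^{-1/3}/10$ and $\rho=\sigma_{\min}^2/\sigma_{\max}^2$. Define
$$B_s=\big\{|\bar x_{j,r}-\mu_j|>\varepsilon_s\text{ for some }j\text{ and some }r\ge\rho s\big\},$$
$$A_s=\Big\{\exists r:\ \bar x_{b,r}\le a+\varepsilon_s\ \text{ and }\ V\big(\sigma_b/\sqrt{h(r)},\ a+\varepsilon_s-\bar x_{b,r}\big)\le\sigma_{\max}/\sqrt{h(s)}\Big\}.$$
A union bound gives $\mathbb P(B_s)\le Cs^{2/3}e^{-cs^{1/3}}$, which is summable.

Suppose that an arm $i$ with $\Delta_i>0$ is pulled when $N_i=s\ge1$, and that $B_s$ fails. For a leader $j$,
$$\frac{\sigma_if(0)}{\sqrt{h(s)}}\ge v_i\ge v_j=\frac{\sigma_jf(0)}{\sqrt{h(N_j)}}.$$
Thus $h(N_j)\ge\rho h(s)\ge h(\rho s)$, so $N_j\ge\rho s$. Both $\theta_i$ and $\theta_j$ are then within $\varepsilon_s$ of their true means. There are two cases.

- If $j$ is not optimal, then $\theta_b\le\theta^*\le a+\varepsilon_s$. Together with $v_b\le v_i$, this implies $A_s$.
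- If $j$ is optimal, then $\theta^*-\theta_i\ge\Delta_i-2\varepsilon_s$. Since $v_i\ge v_j\ge c/(n+1)$, Lemma 3.1 gives $h(s)(\Delta_i-2\varepsilon_s)^2\le2\sigma_i^2(L+C)$. As $\varepsilon_s\to0$ and $s_{i,n}\to\infty$, this forces $s\le(1+o(1))s_{i,n}$.

Consequently, with a deterministic $o(1)$,
$$N_{i,n}\le(1+o(1))s_{i,n}+\sum_{s\le n}\big(\mathbf 1_{A_s}+\mathbf 1_{B_s}\big).\tag{A.2}$$

Almost surely, only finitely many $B_s$ occur, and only finitely many $r$ satisfy $\bar x_{b,r}\le a+\Delta/10$. For those $r$, the value of $V$ in $A_s$ is at least $V(\sigma_b/(r+1),\,a+\Delta/10-\bar x_{b,r})>0$. Since $h(s)\ge s$, the sum in (A.2) is a.s. bounded, uniformly in $n$ and $m$.

*Lower bound.* Now let $b$ be unique and $\log m=o(L)$. By the upper bound, $N_{b,n}=n-O(L)$ a.s. Consider the last round in which $b$ is pulled. In that round, each $i\ne b$ has $N_i=O(L)$ and
$$v_i\le v_b\le C\sqrt m/n=n^{-1+o(1)}.$$
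All sample means are a.s. bounded, so Lemma 3.1 gives
$$h(N_i)(\theta^*-\theta_i)^2\ge(1-o(1))\,2\sigma_i^2L.$$
In particular, the counts of all arms in that round tend to infinity. Hence $\theta^*-\theta_i\to\Delta_i$, and $N_i\ge(1-o(1))s_{i,n}$. ∎

*Two consequences for later use.* Taking expectations in (A.2),
$$R_n\le R_n^\circ+o(L)+C\sum_{s\le n}\mathbb P(A_s).\tag{A.3}$$
Next, let $d_s=D(1-s^{-1/3}/10)$, so that $a+\varepsilon_s=\mu_b-\sigma_bd_s$. Define $z_r$ as in Lemma 3.3 with $d=d_s$. On $A_s$, some $r$ has $z_r\ge0$ and $f(-z_r)\le Ce^{\lambda(r)-\lambda(s)}$. Either $z_r^2/2\ge\lambda(s)$, or $1+z_r^2\le2(1+\lambda(s))$. Using Lemma 3.1 in the second case, we obtain
$$\mathbb P(A_s)\le\sum_{r\ge1}p_r(\ell_s,d_s,m),\qquad \ell_s=\big(\lambda(s)-\log(1+\lambda(s))-C\big)^+.\tag{A.4}$$

### A.5 Proof of Proposition 3.1

Fix $\delta,\eta>0$. Let $\mathbb P'$ be the law under which $\mu_b$ is replaced by $a-\sigma_b\delta$. Let $s$ solve $h(s)=2L/\delta^2$, and put $r=\lceil(1+\eta)s\rceil$. By assumption, the event $A=\{N_{b,n}\le r\}$ has $\mathbb P'(A)\to1$.

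This event is determined by the first $r$ rewards of $b$, the rewards of the other arms, and the randomization of the policy. On these variables,
$$\log\frac{d\mathbb P'}{d\mathbb P}=\frac{r(D+\delta)^2}{2}+(D+\delta)\sqrt r\,Z,$$
where $Z$ is standard normal under $\mathbb P'$. Restricting to $\{Z\le0\}$ gives
$$\mathbb P(A)\ge\big(\tfrac12-o(1)\big)e^{-r(D+\delta)^2/2}.$$
Since $R_n\ge\Delta(n-r)\mathbb P(A)$,
$$\log\frac n{R_n}\le(1+\eta)\frac{s(D+\delta)^2}{2}+O(1)=(1+\eta)L\,Q(\kappa_n,1,u_n)+O(1).$$
Here $u_n=s/m$ satisfies $u_n(1+u_n)=D^2/(\kappa_n\delta^2)$.

It suffices to consider subsequences with $\kappa_n\to\kappa$. If $\kappa>0$, a suitable $\delta$ makes $u_n$ converge to any prescribed positive number, and we take the infimum over that number. If $\kappa=0$, we take $\delta=D$. Then $u_n\sim\kappa_n^{-1/2}$ and $Q(\kappa_n,1,u_n)\sim4\sqrt{\kappa_n}\sim G(\kappa_n)$.

In both cases the $O(1)$ term is negligible, because $m\ge1$ gives $G(\kappa_n)L\ge c\sqrt L$. Letting $\eta\to0$ completes the proof. ∎

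### A.6 Proof of Theorem 3.2

The lower bound follows from Theorem 3.1 and Proposition 3.1.

For the upper bound, we use (A.4). By Lemma 3.3(b), the terms with $r>3L/D^2$ sum to $O(1/n)$. For the remaining $r$, the assumption $m=O(L)$ gives a constant $C_1\ge3$ such that
$$\ell_s-\lambda(r)\ge x:=\log s-C_1\log L.$$
For $L^{C_1}\le s\le n$, we have $0\le x/L\le1-1/L\le d_s^2/D^2$. Monotonicity and homogeneity then give
$$Q(md_s^2/2,x,u)\ge\frac xL\,Q(\kappa_nL,L,u)\ge x\,G(\kappa_n).$$
By Lemma 3.3(a), $\mathbb P(A_s)\le L^{O(1)}s^{-G(\kappa_n)}$ for these $s$. The same bound is trivial for smaller $s$. Hence (A.3) yields
$$R_n\le L^{O(1)}n^{1-G(\kappa_n)}.$$
This suffices, since $G(\kappa_n)L\ge c\sqrt L$. The formula for $m=1$ follows from Lemma 3.2(a). ∎

### A.7 Proof of Proposition 3.2

The proof has six stages. Stages 1 and 2 bound the sum in (A.3), assuming $\omega_n\ge-\log L$. Since $d_s\ge0.9D$, this assumption gives
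$$mD^2\ge0.18L,\qquad 10md_s^2\ge1.4L.\tag{A.5}$$
Stages 3 to 6 prove the lower bounds. We will use the identity $\varphi^{-6}+2\varphi^{-5}=\varphi^{-3}$.

**1. The terms of (A.4) with $r\le m/20$.** Lemma 3.3(c) applies by (A.5). Both $\sqrt{\lambda(s)}-\sqrt{\ell_s}$ and $(D-d_s)\sqrt{\lambda(s)}$ are bounded. So for each $s$, these terms sum to at most
$$C\sqrt{1+\lambda(s)}\;e^{-\lambda(s)-D\sqrt{2\lambda(s)}}.$$
Since $h(s)\ge\max(s,s^2/m)$, at most $Ce^j\min(e^j,\sqrt m)$ integers $s$ have $\lambda(s)\in[j,j+1)$. The total over $s$ is therefore at most
$$C\sum_{j\ge0}\sqrt{1+j}\,\min(e^j,\sqrt m)\,e^{-D\sqrt{2j}}\le CH(m).$$
For the last inequality, the terms with $j\le\frac12\log m$ eventually grow geometrically, and they sum to $O(H(m)/\sqrt{\log m})$. The other terms sum to at most $C\sqrt m\int_{\sqrt{\log m}}^\infty x^2e^{-Dx}dx\le CH(m)$.

**2. The terms with $r>m/20$.** For each $s$, they sum to at most $Ce^{-mD^2/50}$ by Lemma 3.3(b). If $mD^2\ge50L$, their total over $s\le n$ is $O(1)$. We may thus assume that $m$ has order $L$.

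By (A.5) and Lemma 3.3(b), the terms with $s\le n^{1/400}$ or $r>20m$ also have total $O(1)$. It remains to treat $n^{1/400}<s\le n$ and $u=r/m\in[\frac1{20},20]$. Put
$$x=\log(n/s),\qquad \omega'=\min(\omega_n,\log L),$$
$$\bar\ell=L-2\log L-C_1,\qquad \bar K=\kappa_*L+\varphi^{-6}\log L+\omega'-1.$$
In this range, $\lambda(s)=\log s-\frac12\log L+O(1)$ and $\lambda(r)=\frac12\log L+O(1)$. For a large constant $C_1$, it follows that
$$\ell_s-\lambda(r)\ge\bar\ell-x\ge cL,\qquad md_s^2/2\ge\bar K.$$
Since $\bar K-\kappa_*\bar\ell=\varphi^{-3}\log L+\omega'+O(1)$, Lemma 3.2(b) gives
$$Q(\bar K,\bar\ell,u)\ge\bar\ell+\xi+cL(u-\varphi)^2,\qquad \xi:=\log L+\varphi^3\omega'-C=O(\log L).$$
By concavity in the second argument,
$$\begin{aligned}Q(\bar K,\bar\ell-x,u)&\ge\Big(1-\frac x{\bar\ell}\Big)Q(\bar K,\bar\ell,u)+\frac x{\bar\ell}\,\bar Ku\\&\ge\bar\ell+\xi-\frac{299}{300}\,x+cL(u-\varphi)^2.\end{aligned}$$
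The second line uses $(\bar Ku-\xi)/\bar\ell\ge\kappa_*/20-o(1)\ge1/300$. Also $Q\ge\bar Ku\ge cL$, so Lemma 3.3(a) yields
$$p_r\le CL^{-1/2}e^{-\bar\ell-\xi}\,(n/s)^{299/300}\,e^{-cL(r/m-\varphi)^2}.$$
The last factor sums over $r$ to $O(\sqrt L)$, and $(n/s)^{299/300}$ sums over $s$ to $O(n)$. The total is at most
$$Cne^{-\bar\ell-\xi}\le CLe^{-\varphi^3\omega'}\le CLe^{-\varphi^3\omega_n}+o(1).$$
With Stage 1 and (A.3), this proves the upper bound.

**3. An event on which the best arm must wait.** Let $Y=n-N_{b,n}$. Fix $\eta\in(0,\Delta/10]$ such that no mean lies in $[a-2\eta,a)$. Let $\mathcal E$ be the event that, for all $s\ge1$,
$$\bar x_{j,s}\ge a-\eta s^{-1/3}\ \text{ if }\mu_j=a,\qquad \bar x_{j,s}<a-\eta\ \text{ if }\mu_j<a.$$
It is independent of the rewards of $b$. Given the later rewards of arm $j$, the condition on $j$ holds whenever its first reward is beyond some level. That level is a.s. finite by the law of the iterated logarithm. Hence $\mathbb P(\mathcal E)>0$.

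We claim that there is a constant $C_0$ with the following property. If
$$\ell\ge C_0,\qquad D^2h(r)\le3\ell,\qquad \ell+\log\ell+\lambda(r)\ge\lambda(s)+C_0,$$
then
$$\mathcal E\cap\big\{\bar x_{b,r}\le a-\sigma_b\sqrt{2\ell/h(r)}\big\}\ \subseteq\ \{Y\ge\min(s,n-r)\}.\tag{A.6}$$

To see this, note that $\sigma_b\sqrt{2\ell/h(r)}\ge\Delta\sqrt{2/3}\ge8\eta$. On the event on the left, in any round after initialization with $N_b=r$, a leader $j$ must therefore have $\mu_j=a$. Moreover,
$$\theta^*-\theta_b\ge\sigma_b\sqrt{2\ell/h(r)}\,\big(1-N_j^{-1/3}/8\big).$$
Lemma 3.1 gives
$$v_b\le C\exp\big\{-\lambda(r)-\log\ell-\ell+\ell N_j^{-1/3}/4\big\},\qquad v_j\ge ce^{-\lambda(N_j)}.$$
If $N_j<\ell^3$, then $v_b\le Ce^{-3\ell/4}<c/(\ell^3+1)\le v_j$ for large $C_0$. If $\ell^3\le N_j\le s$, then $v_b\le Ce^{-\lambda(s)-C_0}<v_j$ for large $C_0$. So $b$ cannot receive pull $r+1$ until another arm has more than $s$ pulls. This proves (A.6).

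**4. Short lookahead.** Suppose that $\kappa_n\ge\kappa_*/2$ and $\omega_n\le\log L$, so that $m$ has order $L$. Put $\omega''=\max(\omega_n,-\log L)$.

Take $s=n$ and $\ell=L-2\log L+C_2$ with $C_2$ large. Then (A.6) applies to every integer $r\in I:=[\varphi m,\varphi m+\sqrt m]$. Its condition on $\bar x_{b,r}$ reads $W_r\ge\beta_r$, where
$$W_r=r(a-\bar x_{b,r})/\sigma_b,\qquad \beta_r=\sqrt{2\ell rm/(r+m)}.$$
Here $W$ is a random walk with $\mathcal N(-D,1)$ steps, and $\beta_r$ increases in $r$.

Let $M$ count the $r\in I$ with $W_r\in[\beta_r,\beta_r+1]$. For $r\in I$, we have $\beta_r=O(r)$. Monotonicity in $K$ and Lemma 3.2(b) give
$$\frac{(\beta_r+Dr)^2}{2r}=Q(mD^2/2,\ell,r/m)\le\ell+\log L+\varphi^3\omega''+C.$$
Integrating the density of $W_r$ and summing over $I$,
$$\mathbb EM\ge c\sqrt m\,L^{-1/2}e^{-\ell-\log L-\varphi^3\omega''}\ge\frac{cL}{n}\,e^{-\varphi^3\omega''}.$$
Apply the strong Markov property at the first index counted by $M$. Since $\beta_r$ is increasing,
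$$\mathbb E[M\mid M\ge1]\le\sum_{j\ge0}\mathbb P(W_j\ge-1)\le C.$$
Thus $\mathbb P(M\ge1)\ge c\,\mathbb EM$. By (A.6) and independence,
$$\mathbb P(Y\ge n/2)\ge\frac{cL}{n}\,e^{-\varphi^3\omega''}.\tag{A.7}$$

**5. Long lookahead.** Apply (A.6) with $r=1$ and $\ell=\lambda(s)-\log\lambda(s)+C_0+1$. For every $m$ and all sufficiently large $s<n$,
$$\mathbb P(Y\ge s)\ge c\,\mathbb P\big(Z\ge D+\sqrt{2\ell}\big)\ge c\sqrt{\lambda(s)}\;e^{-\lambda(s)-D\sqrt{2\lambda(s)}}.\tag{A.8}$$
Suppose that $L^{3/2}\le m\le\sqrt n$. For $m\le s\le me^{\sqrt{\log m}}$, we have $\sqrt{2\lambda(s)}=\sqrt{\log m}+O(1)$ and $e^{-\lambda(s)}\ge\sqrt m/(\sqrt2\,s)$. Summing (A.8) over these $s$ gives
$$\sum_{s\ge m}\mathbb P(Y\ge s)\ge cH(m).\tag{A.9}$$

**6. Conclusion.** Since $\tilde R_n\ge\Delta Y$ and $R_n^\circ=O(L)$,
$$R_n-R_n^\circ\ \ge\ \Delta\sum_{s\ge L^{3/2}}\mathbb P(Y\ge s)-\mathbb E(R_n^\circ-\tilde R_n)^+.$$
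For the budgets with $m\le L^3$, the last term is $o(L)$ by Theorem 3.1 and bounded convergence. For those with $m>L^3$, it is at most $R_n^\circ=o(H(m))$.

Now assume that $\omega_n\ge-\log L$ and $m\le\sqrt n$. By (A.7), the sum is at least $cLe^{-\varphi^3\omega_n}$ unless $\omega_n>\log L$. By (A.9), it is at least $cH(m)$ unless $m<L^{3/2}$. In each exceptional case the corresponding quantity is $o(L)$. This proves the lower bound.

It remains to show that $R_n/L\to\infty$ outside this range.

- If $\kappa_n<\kappa_*/2$, then $R_n$ grows polynomially by Theorem 3.2.
- If $\kappa_n\ge\kappa_*/2$ and $\omega_n<-\log L$, then (A.7) gives $R_n\ge cL^{1+\varphi^3}$.
- If $m>\sqrt n$, then (A.8) with $s=\lfloor\sqrt n\rfloor$ gives $R_n\ge n^{1/4-o(1)}$. ∎

### A.8 Proof of Theorem 3.3 and Corollary 3.1

We have $\sqrt{\log m_n^+}=\sqrt{2\log L}+D+o(1)$, so $H(m_n^+)\sim2e^{-D^2}L$. The function $H$ is eventually increasing and is regularly varying with index $1/2$. Hence $H(m_n)=O(L)$ if and only if $m_n=O(m_n^+)$, and likewise with $o$ in place of $O$.

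Either pair of conditions in the theorem places $m_n$ in the range of the two-sided bound of Proposition 3.2 for all large $n$. By the last statement of that proposition, so does $R_n=O(L)$, and hence so does $R_n\sim R_n^\circ$. In this range $R_n^\circ$ has order $L$. Both equivalences now follow from the two-sided bound.

For the corollary, the first pair of conditions holds for every $D>0$ exactly when $m_n/L\to\infty$ and $\log m_n\le2\log L+o(\sqrt{\log L})$. The second pair then also holds for every $D$, and $R_n\sim R_n^\circ\sim C_{\rm LR}L$. ∎

### A.9 Proof of Theorem 3.4

Fix $\varepsilon\in(0,\Delta/8)$. Constants may now depend on $\varepsilon$. Since $h_j(s)\ge h_m(s)$ for $j\le m$, and $j\sqrt{h_j(s)}\ge s$, Lemma 3.1 gives
$$\nu_i\le\sigma_i\exp\Big\{-\frac{g_i^2h(N_i)}{2\sigma_i^2}\Big\},\qquad \nu_i\le\frac{\sigma_i}{N_i}.$$
If arm $i$ is pulled while $\gamma:=\theta^*-\theta_i\ge\varepsilon$, then $g_i=\gamma\le n\nu_i$. Therefore
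$$h(N_i)\le2\sigma_i^2(L+C)/\gamma^2.\tag{A.10}$$

**1. Pathwise allocation.** Here $m_n$ is arbitrary and $b$ may be any optimal arm. Almost surely, all sample means lie in an interval of some finite length $M_0$, and there is $r_0$ with $\bar x_{b,r}\ge\mu_b-\varepsilon$ for all $r>r_0$. While $N_b\le r_0$,
$$\nu_b\ge\nu_0:=V(\sigma_b/(r_0+1),M_0)>0.$$
In such a round $t\le n/2$, pulling $i\ne b$ requires $\nu_0\le2M_0/n+\sigma_i/N_i$. For large $n$, this forces $N_i\le2\sigma_i/\nu_0$. So there is an a.s. finite $T_0$, the same for all large $n$, such that $\theta^*\ge\mu_b-\varepsilon$ after round $T_0$.

Let $\Delta_i>0$. Only finitely many $s$ have $\bar x_{i,s}>\mu_i+\varepsilon$. Every other pull of $i$ after round $T_0$ satisfies (A.10) with $\gamma\ge\Delta_i-2\varepsilon$. Letting $\varepsilon\to0$, we obtain $\limsup N_{i,n}/s_{i,n}\le1$ a.s. Proposition 3.1 now proves the first statement.

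**2. Expected allocation.** Let $b$ be unique and $\liminf\kappa_n>\kappa_*$. Fix $i\ne b$. The expected number of its pulls made with $\theta_i>\mu_i+\varepsilon$ is $O(1)$. We divide the remaining pulls into three types.

(i) *$\theta^*\ge\mu_b-\varepsilon$.* By (A.10), there are at most $(1+o(1))\,s_{i,n}\Delta_i^2/(\Delta_i-2\varepsilon)^2$ such pulls.

(ii) *$\theta^*<\mu_b-\varepsilon$ and $\gamma\ge\varepsilon$.* By (A.10), there are at most $CL$ such pulls. By Stage 1, their number is a.s. bounded in $n$. Dominated convergence shows that its expectation is $o(L)$.

(iii) *$\gamma<\varepsilon$.* We show that the expected number of these pulls is $O(1)$.

In case (iii), $\theta^*<a+2\varepsilon$. Put $g=a+3\varepsilon-\theta_b>\varepsilon$. Then $g_b\le g$, because $g_b\le\gamma$ if $b$ is a leader and $g_b=\theta^*-\theta_b$ otherwise. Ignore round $n$, and put $q=\min(N_i,n-t)\ge1$. Since $i$ is preferred to $b$,
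$$\nu_b\le\frac{g}{n-t}+\frac{\sigma_i}{N_i}\le\frac{g+\sigma_{\max}}{q}.\tag{A.11}$$
Each value of $q$ arises for at most two pulls of $i$.

Choose a finite $\kappa'$ with $\kappa_*<\kappa'<\liminf\kappa_n$, and put $d=D-3\varepsilon/\sigma_b$. If $\varepsilon$ is small and $n$ is large, then $j=\lceil2\kappa'\log q/d^2\rceil$ is at most $m_n$ for all $2\le q\le n$. Use this batch size in (A.11). With $r=N_b$ and $z=g\sqrt{h_j(r)}/\sigma_b\ge g/\sigma_b$, we get
$$f(-z)\le Cj(1+z)\sqrt{h_j(r)}/q.$$
If $z^2/2\le\log q$, then $j(1+z)(1+z^2)\le C(\log q)^{5/2}$. So for large $q$, Lemma 3.1 implies in all cases that
$$z^2/2\ge\ell-\lambda_j(r),\qquad \ell:=\log q-3\log\log q.$$
The probability that the value $q$ arises is thus at most $\sum_rp_r(\ell,d,j)$. Since $10jd^2\ge1.8\log q$, Lemma 3.3 bounds this sum in three ranges.

- The terms with $r\le j/20$ sum to at most $Cq^{-1}(\log q)^3e^{-d\sqrt{2\ell}}$.
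- The terms with $r>20j$ sum to at most $Cq^{-1.8}$.
- Each of the other $O(\log q)$ terms is at most $q^{-1-c}$. Indeed, $\psi\ge1$ gives $\sqrt{Q(\kappa',1,u)}\ge1+(\sqrt{\kappa'}-\sqrt{\kappa_*})/\sqrt{20}$ for $u\ge1/20$, and $\ell-\lambda_j(r)\sim\log q$.

All three bounds are summable in $q$ and do not depend on $n$. This settles (iii).

Adding the three types and letting $\varepsilon\to0$ gives $R_n\le(1+o(1))R_n^\circ$. If $m_n/L\to\infty$ or $m=\infty$, this holds on every instance, and (1) gives the matching lower bound. ∎
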